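# Neural Network Optimal Feedback Control with Closed Loop Guarantees from Test Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A neural network that reproduces optimal controls accurately on test trajectories can still fail in closed loop, even if local stability is built into its architecture. We identify the mechanism behind such failures and remove it. For smooth control-affine problems, we prove that, outside a small set of initial conditions, an accurate controller fails only by compressing state space volume by a factor inversely proportional to its test error. An example shows that this scaling is sharp. We then give two architectures whose compression is bounded for all weights, and which can approximate the optimal feedback even when it is discontinuous. For these architectures, a test error that is inverse polynomial in the state dimension implies convergence and near-optimal cost from most initial conditions. The required accuracy is independent of the width, depth, weights and Lipschitz constant of the network. The data are ordinary optimal trajectories, and the value function is assumed smooth only near the equilibrium.

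## I. INTRODUCTION

Supervised learning offers a way to compute feedback laws without discretizing the Hamilton-Jacobi-Bellman (HJB) equation. One solves an open loop optimal control problem (OCP) from many random initial conditions and fits a neural network (NN) to the resulting state-control pairs [1]–[4]. The method rests on the expectation that a good fit makes a good controller.

Nakamura-Zimmerer, Gong and Kang showed that this expectation can be wrong [1], [2]. Their *QRnet* architectures in [1] match the linear quadratic regulator (LQR) to first order at the equilibrium, which settles local stability. Failures from distant initial conditions persisted in their experiments. They closed by asking why accurate networks fail, and how far the architecture can help with semi-global stability.

Existing theory does not settle these questions. Gronwall's inequality gives a bound that is exponential in the Lipschitz constant of the NN. Optimal feedbacks often have jumps, however, and then this constant must diverge as the fit improves. In imitation learning, Simchowitz, Pfrommer and Jadbabaie [5] prove that errors can compound exponentially. Their positive result assumes a smooth expert and well-spread data. Other remedies use interactive labeling [6], derivatives of the expert [7], or injected noise and open loop action sequences [8].

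The closest work on nonsmooth value functions is by Kunisch and Vásquez-Varas, who study feedbacks generated by semiconcave approximations [9], [10] and construct parametrizations that preserve semiconcavity [11]. In [9, Thm. 5.3] the error is measured over a whole domain, a Lyapunov-type hypothesis confines the trajectories, and the constant is exponential in the dimension. Test data, in contrast, see only the states that optimal trajectories visit.

This paper answers both questions of [1] for control-affine systems with unconstrained inputs and quadratic control cost. We first show that the probability of failure is controlled by the product of the test error and the *compression* of the feedback. We then bound compression through a one-sided constraint on the network. Optimal feedbacks satisfy the same constraint, so approximation capacity is retained. To our knowledge, this is the first closed loop guarantee from test error on optimal trajectories that allows discontinuous optimal feedback, holds for all weights, and is polynomial in the dimension.

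Bounded compression is a familiar hypothesis in the theory of flows of rough vector fields [12], [13]. The main new step is to prove, from optimality and with polynomial constants, that optimal trajectories cover the states visited by such a closed loop.

Section II sets up the problem. Section III presents the architectures and the main theorems, and Section IV derives a guarantee for training on finitely many trajectories. Section V constructs accurate *QRnets* that fail, and Section VI concludes. The longer proofs are in the Appendix.

## II. PROBLEM SETTING

We study the OCP

$$\begin{cases}\underset{u(\cdot)}{\text{minimize}} & J[u(\cdot);x_0]=\int_0^\infty \mathcal L(x,u)\,dt,\qquad \mathcal L(x,u)=q(x)+\tfrac12|u|^2,\\ \text{subject to} & \dot x=f(x)+G(x)u,\qquad x(0)=x_0,\end{cases}\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0)=0$ and $q\ge q(0)=0$. The columns of $G$ are $g_1,\dots,g_m$. A positive definite control weight can be absorbed into $G$. We write $V$ for the value function and

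$$\mathcal H(x,\lambda)=q(x)+\lambda\cdot f(x)-\tfrac12|G(x)^T\lambda|^2\tag{2}$$

for the minimized Hamiltonian. Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm.

Initial conditions are drawn from the uniform distribution $\mu$ on a compact convex set $\mathbb X$ containing some ball of radius $r\in(0,1]$. Put $\bar V=\sup_{\mathbb X}V$ and $\mathbb S=\{V\le \bar V+1\}$.

**Assumption 1:**
There are $\Lambda\ge2$ and a closed ball $\mathbb B$, centered at $0$ and of radius at most $\Lambda$, such that:

a) $\bar V+1\le\Lambda$, an optimal control exists from each point of $\mathbb S$, and $\mathbb B$ contains all points within distance one of $\mathbb S$.

b) The functions $f,g_j,q$ are $\mathcal C^3$. On $\mathbb B$, they and their first three derivatives are bounded by $\Lambda$, and $q(x),V(x)\ge|x|^2/\Lambda$.

c) On $\{|x|<1/\Lambda\}$, $V$ is $\mathcal C^3$ with second and third derivatives bounded by $\Lambda$.

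This assumption is in force throughout. Part c) is the classical local regularity of smooth problems with a stabilizable linearization [14]. The LQR gain is $K=G(0)^T\nabla^2V(0)$.

Assumption 1 allows discontinuous optimal feedback. For example, take $\dot x=u$ in $\mathbb R^2$ and $q(x)=|x|^2(1+b^2e^{-b|x-(1,0)|^2})$. Traveling from $(2,0)$ to the origin along the axis costs at least a constant times $\sqrt b$, while a detour has cost bounded in $b$. For large $b$ there are therefore two mirror-image optimal trajectories.

Lemmas 2 and 3 in the Appendix show that the optimal pair $(x^*(t;x_0),u^*(t;x_0))$ is nevertheless unique for almost every $x_0\in\mathbb X$. We can thus define the *test error* of a feedback $\widehat u$ by

$$\mathcal E_T(\widehat u)=\int_{\mathbb X}\int_0^T\big|\widehat u(x^*(t;x_0))-u^*(t;x_0)\big|\,dt\,d\mu(x_0).\tag{3}$$

Up to normalization, this is the population version of the mean $\ell^2$ error reported in [1].

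Let $y(t)$ be the closed loop trajectory, so that $\dot y=f(y)+G(y)\widehat u(y)$ and $y(0)=x_0$. The *failure set* $\mathbb F_\varepsilon(\widehat u)$ consists of those $x_0\in\mathbb X$ for which $y$ does not converge to the origin or has cost greater than $V(x_0)+\varepsilon$. Our aim is to bound $\mu(\mathbb F_\varepsilon)$ in terms of $\mathcal E_T$.

## III. ARCHITECTURES FOR OPTIMAL FEEDBACK DESIGN

Section A defines compression, and Sections B and C introduce architectures that limit it. Section D gives the closed loop guarantees and Section E the approximation theorem.

### A. QRnets AND COMPRESSION

Without input constraints, the $u_{\rm Jac}$-*QRnet* of [1] is

$$\widehat u(x)=-Kx+\mathcal N(x)-\mathcal N(0)-D\mathcal N(0)x,\tag{4}$$

where $\mathcal N$ is an NN. For $\gamma\ge2$, we call a feedback *$\gamma$-anchored* if it is locally Lipschitz, is $\mathcal C^1$ away from the origin, and satisfies

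$$|\widehat u(x)+Kx|\le\gamma|x|^2\qquad\text{on }\mathbb B.\tag{5}$$

With $\mathcal C^2$ activations, (4) is $\gamma$-anchored for a $\gamma$ that depends on the weights.

Define the *compression rate* and, for $x_0\ne0$, the *compression factor* by

$$\chi(x)=-\sum_{j=1}^m g_j(x)\cdot\nabla\widehat u_j(x),\qquad M_T(x_0)=\sup_t\ \exp\int_0^t\chi(y(s))\,ds.\tag{6}$$

The supremum runs over $t\in[0,T]$ with $y([0,t])\subset\mathbb B$. By Liouville's formula, $M_T$ measures how much more the feedback contracts volume than the same control signal would if applied in open loop.

Both new architectures pass a $\mathcal C^1$ output $v:\mathbb R^n\to\mathbb R^m$ through the same final layer. Fix a hyperparameter $\alpha\ge1$. Let $\sigma$ be the odd $\mathcal C^1$ function equal to $\xi$ on $[0,1]$, to $\xi-(\xi-1)^2/4$ on $[1,3]$, and to $2$ on $[3,\infty)$. With $a(x)=-Kx$, set

$$\widehat u_j(x)=a_j(x)+\alpha|x|^2\,\sigma\!\left(\frac{v_j(x)-a_j(x)}{\alpha|x|^2}\right),\qquad \widehat u(0)=0.\tag{7}$$

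### B. "MONOTONE" QRnet ARCHITECTURE

Suppose that $G$ is constant with nonzero columns, as in the Burgers example of [1]. Split the state into a coordinate along $g_j$ and a remainder:

$$s_j=g_j\cdot x,\qquad w_j=x-s_jg_j/|g_j|^2.$$

The $u_{\rm mon}$-*QRnet* is (7) with

$$v_j(x)=-\alpha s_j+\mathcal N_{j0}(w_j)+\sum_{i=1}^{\ell}\mathcal N_{ji}(w_j)^2\,\phi_{ji}(s_j).\tag{8}$$

The $\mathcal N_{ji}$ are outputs of arbitrary $\mathcal C^1$ networks with unconstrained weights. The $\phi_{ji}$ are nondecreasing $\mathcal C^1$ functions, such as ramps of any position and steepness. Monotone networks go back at least to [15]. Here monotonicity is imposed in just one variable per output.

### C. "CONVEX" QRnet ARCHITECTURE

For general $G$ we model the value gradient. Let $\psi:\mathbb R^n\to\mathbb R$ be any network built from affine functions with gradients of norm at most $\alpha^2$ by repeatedly taking convex combinations and soft maxima

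$$(\psi_1,\dots,\psi_\ell)\mapsto\beta^{-1}\log\textstyle\sum_i e^{\beta\psi_i},\qquad\beta>0.$$

At any depth, $\psi$ is smooth and convex, and $|\nabla\psi|\le\alpha^2$. The $\lambda_{\rm cvx}$-*QRnet* is (7) with

$$v(x)=-G(x)^T\widehat\lambda(x),\qquad\widehat\lambda(x)=\alpha x-\nabla\psi(x).\tag{9}$$

This parametrization is closely related to input convex networks [16] and to the semiconcave approximations of [11].

### D. STABILITY AND OPTIMALITY GUARANTEES

**Proposition 1 (Bounded compression):**
Every $u_{\rm mon}$-*QRnet* and every $\lambda_{\rm cvx}$-*QRnet* is $\gamma$-anchored with $\gamma=2\alpha\sqrt m$. Moreover, $\chi\le\kappa$ on $\mathbb B\setminus\{0\}$, where $\kappa>0$ depends only on $\Lambda,m,\alpha$.

*Proof:* Inequality (5) follows from $|\sigma|\le2$. Writing $\xi$ for the argument of $\sigma$ in (7), we have

$$\nabla\widehat u_j=\sigma'(\xi)\nabla v_j+(1-\sigma'(\xi))\nabla a_j+2\alpha\,(\sigma(\xi)-\xi\sigma'(\xi))\,x.$$

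Here $0\le\sigma'\le1$ and $|\sigma-\xi\sigma'|\le2$. Hence $\widehat u$ is locally Lipschitz, and it remains to bound $g_j\cdot\nabla v_j$ from below.

In (8), $w_j$ is constant in the direction $g_j$, so $g_j\cdot\nabla v_j\ge-\alpha|g_j|^2$. In (9),

$$g_j\cdot\nabla v_j=g_j^T(\nabla^2\psi-\alpha I)g_j-\widehat\lambda\cdot(Dg_j\,g_j)\ge-\alpha\Lambda^2-(\alpha\Lambda+\alpha^2)\Lambda^2.\qquad∎$$

Our first theorem applies to every anchored feedback, including the networks (4) with $\mathcal C^2$ activations.

**Theorem 1 (Failure requires compression):**
There are constants $C_0,C$, depending only on $\Lambda$ and $m$, with the following property. Let $\widehat u$ be $\gamma$-anchored, let $\varepsilon\in(0,\frac12]$, and put $T=C_0\log(\gamma/\varepsilon)$. Then for every $M\ge1$,

$$\mu\big(\mathbb F_\varepsilon(\widehat u)\cap\{M_T\le M\}\big)\le\varepsilon+M\left(\frac{\gamma n}{\varepsilon r}\right)^{C}\mathcal E_T(\widehat u).\tag{10}$$

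Thus, apart from a set of measure $2\varepsilon$, every failing initial condition has compression factor at least $\varepsilon(\varepsilon r/(\gamma n))^C/\mathcal E_T$. To fail, an accurate controller must gather its trajectories into a region too thin to affect the test error. The new architectures cannot do this.

**Theorem 2 (Test accuracy implies stability and near-optimality):**
Fix $\alpha\ge1$. There is a constant $C$, depending only on $\Lambda,m,\alpha$, such that every $u_{\rm mon}$-*QRnet* and every $\lambda_{\rm cvx}$-*QRnet*, of any size and with any weights, satisfies

$$\mu\big(\mathbb F_\varepsilon(\widehat u)\big)\le\varepsilon+\left(\frac{n}{\varepsilon r}\right)^{C}\mathcal E_T(\widehat u)\tag{11}$$

for all $\varepsilon\in(0,\frac12]$, where $T=C_0\log(2\alpha\sqrt m/\varepsilon)$. In addition, the origin is locally exponentially stable, and its basin contains a ball of radius $1/C$.

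*Proof:* By Proposition 1, $M_T\le e^{\kappa T}=(\gamma/\varepsilon)^{C_0\kappa}$. Insert this value of $M$ in (10). The local statement is Step 1 of the proof of Theorem 1. ∎

In particular, suppose the test error is at most $\varepsilon(\varepsilon r/n)^C$. Then with probability at least $1-2\varepsilon$, the closed loop converges and its cost is within $\varepsilon$ of optimal.

### E. APPROXIMATION CAPACITY

Theorem 2 is useful only if the constrained networks can reach the required accuracy. They can do so with $\alpha$ held fixed, because semiconcavity of $V$ makes the jumps of the optimal feedback expansive.

**Theorem 3 (Approximation of discontinuous optimal feedback):**
There is $\alpha_0$, depending only on $\Lambda$ and $m$, such that for every $\alpha\ge\alpha_0$ and $\delta>0$, some $\lambda_{\rm cvx}$-*QRnet* satisfies $\mathcal E_\infty(\widehat u)<\delta$. If $G$ is constant with nonzero columns, the same holds for some $u_{\rm mon}$-*QRnet* with $\tanh$ networks and piecewise polynomial ramps.

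Theorems 1 and 3 are proved in the Appendix.

## IV. MODEL TRAINING

The architectures require no change in data generation or in the loss function. Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\mu$, solve (1) from each, and form the mean squared error

$$\mathrm{loss}_N(\widehat u)=\frac1N\sum_{i=1}^N\int_0^T\big|\widehat u(x^*(t;x_0^{(i)}))-u^*(t;x_0^{(i)})\big|^2dt,\tag{12}$$

with $\varepsilon$ and $T$ as in Theorem 2.

**Corollary 1 (Learning from finitely many trajectories):**
Consider a family of networks of either type, with a common $\alpha$, in which each output has pseudo-dimension at most $d\ge1$. Let any training procedure select $\widehat u$ from this family. Then, over the training data and an independent $x_0\sim\mu$,

$$\Pr\big[x_0\in\mathbb F_\varepsilon(\widehat u)\big]\le\varepsilon+\left(\frac n{\varepsilon r}\right)^C\left(\mathbb E\,\mathrm{loss}_N(\widehat u)+\sqrt{d/N}\right)^{1/2},$$

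where $C$ depends only on $\Lambda,m,\alpha$.

*Proof:* By (5) and Lemma 1, the outputs and labels are uniformly bounded. A bounded class of pseudo-dimension $d$ has Rademacher complexity $O(\sqrt{d/N})$, by the covering bound in [17, Ch. 18] and Dudley's entropy integral [18, Ch. 5].

For each fixed $t$, symmetrization and contraction therefore bound the expected largest gap between population and empirical squared errors by $C\sqrt{d/N}$. Integrating in $t$ and applying the Cauchy-Schwarz inequality gives

$$\mathbb E\,\mathcal E_T(\widehat u)\le\Big(T\,\mathbb E\,\mathrm{loss}_N(\widehat u)+CT^2\sqrt{d/N}\Big)^{1/2}.$$

Now take expectations in (11). ∎

For (8) with $\tanh$ networks and piecewise polynomial ramps, $d$ is polynomial in the network size [17, Ch. 8]. Once the training loss is small enough, polynomially many trajectories therefore suffice.

By Theorem 3, a sufficiently large network can make the population loss arbitrarily small. Hence, for every problem satisfying Assumption 1, minimizing (12) with enough capacity and data makes the failure probability arbitrarily small.

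## V. EXAMPLE: ACCURATE QRnets THAT FAIL

We now show that compression cannot be ignored even in a linear-quadratic problem. Let $\dot x=u$ in $\mathbb R^2$, $q=|x|^2/2$ and $\mathbb X=[1,2]^2$. The optimal feedback is $-x$, and the optimal trajectories are rays.

**Proposition 2 (Sharpness):**
There are absolute constants $\gamma,C$ such that, for all $\varepsilon\in(0,\frac12]$, $M\ge C/\varepsilon$ and $T\ge1$, some $\gamma$-anchored $u_{\rm Jac}$-*QRnet* with $\tanh$ activations has these properties:

1. $\mathcal E_\infty\le C/(\varepsilon M)$. Outside a set of $x_0$ of measure $C/(\varepsilon M)$, the error is at most $1/M$ along the whole optimal trajectory.
2. $M_T\le Me^{CT}$ on $\mathbb X$.
3. With probability at least $1-\varepsilon$, the closed loop does not converge to the origin.

*Proof:* Use polar coordinates $(\varrho,\theta)$. Fix smooth nonnegative functions of $\varrho$ as follows:

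- $b_0\le1$ is supported in $(\frac18,1)$ and equals one on $[\frac14,\frac12]$.
- $b_1$ is supported in $(\frac12,1)$, and $\int b_1\,d\varrho/\varrho=1$.
- $b_2\le2$ is supported in $(\frac18,\frac38)$, and $b_2(\frac14)=2$.

Put $b=b_0+(\log M)b_1$. Choose an integer $\nu\ge2M\max b$, and let $\varphi\in(-\pi,\pi]$ be $\nu\theta$ modulo $2\pi$. Under $\mu$, the density of $\varphi$ is at most an absolute constant $D$.

Set $\delta=16D/(\varepsilon M)$, which is less than one if $C$ is large. Let $\zeta(\varphi)\in[0,1]$ be a smooth cutoff that equals one for $|\varphi|\le\delta$ and vanishes for $|\varphi|\ge2\delta$. Define a smooth feedback $\tilde u$ by its closed loop equations

$$\dot\varrho=-\varrho\,\big(1-b_2(\varrho)\zeta(\varphi)\big),\qquad\dot\theta=-\nu^{-1}b(\varrho)\sin\varphi.\tag{13}$$

The error $\tilde u+x$ is supported in $\frac18<\varrho<1$ and has norm at most $3\varrho$. Its norm is at most $1/(2M)$ on rays with $|\varphi|\ge2\delta$. This gives (5) and property 1.

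Next, $\chi=-\operatorname{div}\tilde u\le C+(\log M)b_1(\varrho)$. Each trajectory crosses $\frac12<\varrho<1$ once, with $\dot\varrho=-\varrho$, so $\int b_1\,dt=1$. This gives property 2.

During that crossing $\dot\varphi=-b\sin\varphi$, so $|\tan(\varphi/2)|$ shrinks by a factor of at least $M$. With probability at least $1-\varepsilon$, the initial angle satisfies $|\varphi|\le\pi-\varepsilon/(2D)$, and hence $|\tan(\varphi/2)|\le4D/\varepsilon$. Such trajectories reach $\varrho=\frac12$ with $|\varphi|\le\delta/2$. They enter the interior of $\{\frac14\le\varrho\le\frac12,\ |\varphi|\le\delta\}$, on whose boundary (13) points strictly inward. This gives property 3.

Finally, approximate $\tilde u+x$ in $\mathcal C^2(\mathbb B)$ by a $\tanh$ network $\mathcal N$ [19]. Since $\tilde u+x$ vanishes near zero, the feedback (4) tends to $\tilde u$ in $\mathcal C^2(\mathbb B)$, with $|\widehat u-\tilde u|\le o(1)|x|^2$. Strict inward pointing and continuous dependence on bounded time intervals preserve all the claims, after enlarging $\gamma$ and $C$. ∎

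Now fix $\varepsilon=\frac14$ and let $M\to\infty$. No level of test accuracy protects the unconstrained architecture, and the factor $M$ in (10) cannot be replaced by any function that is $o(M)$.

## VI. CONCLUSION

Matching LQR at the equilibrium secures the final approach to it. Bounding compression makes the test error informative about the rest of the trajectory. Together these two properties reduce feedback design to regression on optimal trajectories, with a loss that is polynomial in the dimension. Table 1 summarizes the results.

| architecture | locally stable for all weights | test error bounds failure probability for all weights |
|---|---|---|
| $u_{\rm Jac}$-*QRnet* (4) | yes [1] | no (Proposition 2) |
| $u_{\rm mon}$-*QRnet* (8) | yes | yes (Theorem 2) |
| $\lambda_{\rm cvx}$-*QRnet* (9) | yes | yes (Theorem 2) |

Table 1: Closed loop guarantees of the architectures.

The results have three limitations. First, the exponent in (11) is large and depends on $\Lambda$, $m$ and $\alpha$. Since $\Lambda$ grows when the discretization of a stiff PDE is refined, the bounds are not mesh independent. Second, we do not bound the network size or the optimization effort needed to reach a given loss. Third, hard input constraints, which occur in the aircraft example of [1], make the Hamiltonian less smooth than our proof requires. These questions, and a numerical evaluation of the architectures, remain for future work.

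## APPENDIX: PROOFS OF THE MAIN THEOREMS

Here $C$ and $c$ denote large and small positive constants that depend only on $\Lambda$ and $m$ and may change between occurrences. Numbered constants are fixed. Let $\Theta_t$ be the $\mathcal C^2$ flow of $\dot x=\mathcal H_\lambda$, $\dot\lambda=-\mathcal H_x$.

The ball $\{|x|<1/\Lambda\}$ lies in $\mathbb S$, and on it $V$ solves $\mathcal H(x,\nabla V)=0$ classically. Write $u^{\rm loc}=-G^T\nabla V$ there. Then, along any controlled trajectory in this ball,

$$\tfrac{d}{dt}V(x)+\mathcal L(x,u)=\tfrac12|u-u^{\rm loc}(x)|^2,\qquad|u^{\rm loc}(x)+Kx|\le C|x|^2.\tag{14}$$

We need three lemmas. Lemma 1 is the standard semiconcavity estimate [20], with its constants tracked. Lemma 2 uses the sliding paraboloid method from elliptic regularity theory [21]. Lemma 3 is a quantitative form of the principle that a value function touched from below by a paraboloid is smooth nearby [22]. Its determinant bound is what avoids exponential dependence on $n$.

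**Lemma 1 (Optimal trajectories):**
There are constants $T_0\ge1$, $C_1$ and $c_1$ with the following properties. Each optimal pair starting in $\mathbb S$ has a costate $\lambda(t)$ such that

$$(x(t),\lambda(t))=\Theta_t(x(0),\lambda(0)),\qquad u=-G^T\lambda,\qquad|\lambda(t)|\le C,\qquad|x(t)|\le Ce^{-t/C}.$$

For $t\ge T_0$ we have $|x(t)|\le1/(2\Lambda)$ and $\lambda(t)=\nabla V(x(t))$. Call $\lambda(0)$ an *optimal costate* at $x(0)$. For all $x,y\in\mathbb S$ and every optimal costate $\lambda$ at $x$,

$$V(y)\le V(x)+\lambda\cdot(y-x)+\tfrac{C_1}2|y-x|^2.\tag{15}$$

Finally, the closed $c_1$-neighborhood of $\{V\le\bar V\}$ lies in $\mathbb S$.

*Proof:* On $\mathbb S$ we have $V\le\Lambda^3|x|^2\le\Lambda^4q$. Along an optimal trajectory, $\frac d{dt}V=-\mathcal L\le-\Lambda^{-4}V$. The trajectory therefore stays in $\mathbb S$ and decays exponentially, which determines $T_0$.

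For $t\ge T_0$, (14) forces $u=u^{\rm loc}(x)$, and $(x,\nabla V(x))$ follows the Hamiltonian flow. On $[0,T_0]$ the control minimizes $\int_0^{T_0}\mathcal L\,dt+V(x(T_0))$. Pontryagin's principle gives $u=-G^T\lambda$, where

$$\dot\lambda=-\nabla q-\Big(Df+\sum_ju_jDg_j\Big)^T\lambda,\qquad\lambda(T_0)=\nabla V(x(T_0)).$$

Since $\int|u|^2dt\le2\Lambda$, Gronwall's inequality bounds $\lambda$, and hence $u$.

Let $\Psi_t$ be the flow obtained by applying this same control signal from other initial states. For $t\le T_0$, within distance $c$ of the trajectory, the first two derivatives of $\Psi_t$ and $\Psi_t^{-1}$ are bounded by $C$. For $|y-x(0)|\le c$, define

$$V^+(y)=\int_0^{T_0}\mathcal L(\Psi_t(y),u(t))\,dt+V(\Psi_{T_0}(y)).$$

Then $V\le V^+$ and $\|\nabla^2V^+\|\le C$. At $x(0)$ we have $V^+=V$ and $\nabla V^+=\lambda(0)$. This proves (15) for every $y$ within distance $c$ of $x$, and with it the last assertion. For the remaining $y\in\mathbb S$, enlarge $C_1$, using $0\le V\le\Lambda$ and $|\lambda|\le C$. ∎

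Tails of optimal trajectories are optimal, so $\lambda(t)$ is an optimal costate at $x(t)$. Also, (15) shows that $V$ is $C$-Lipschitz on $\mathbb S$.

Let $\mathbb Y\subset\mathbb S$ be the closed $c_1$-neighborhood of $\mathbb X$. For $A\ge1$, let $\mathbb G_A$ be the set of $x\in\mathbb X$ with $\operatorname{dist}(x,\partial\mathbb X)\ge1/A$ for which some $\lambda$ satisfies

$$V(y)\ge V(x)+\lambda\cdot(y-x)-\tfrac A2|y-x|^2\qquad\text{for all }y\in\mathbb Y.\tag{16}$$

Comparison with (15) shows that this $\lambda$ is the only optimal costate at $x$. In particular it is bounded, and so $\mathbb G_A$ is compact.

**Lemma 2 (Most points are touched from below):**
For $A\ge C$, we have $\mu(\mathbb G_A)\ge1-Cn/(Ar)$.

*Proof:* Define $\xi(x)=x+\lambda/A$ on $\mathbb G_A$. We show that this map has a large image and a Lipschitz constant close to one.

Let $\mathbb X'$ consist of the points of $\mathbb X$ at distance at least $C_2/A$ from $\partial\mathbb X$. Given $z\in\mathbb X'$, let $x$ minimize $V(y)+\frac A2|y-z|^2$ over $\mathbb Y$. Since $V$ is Lipschitz, $|x-z|\le C/A$. For $C_2$ large, it follows that $x\in\mathbb G_A$, with $\lambda=A(z-x)$. Hence $\mathbb X'\subset\xi(\mathbb G_A)$.

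We may assume $C_2<Ar$. By convexity, $\mathbb X'$ contains the copy of $\mathbb X$ scaled by $1-C_2/(Ar)$ about the center of the given ball of radius $r$.

Put $\beta=1+C_1/A$ and $U(y)=V(y)/A+|y|^2/2$. Take $x,x'\in\mathbb G_A$ with images $\xi,\xi'$. By (16) and (15), for all $y\in\mathbb Y$,

$$U(x)+\xi\cdot(y-x)\le U(y)\le U(x')+\xi'\cdot(y-x')+\tfrac\beta2|y-x'|^2.$$

The point $y=x'+(\xi-\xi')/\beta$ lies within $C/A$ of the segment $[x',x]$, so it belongs to $\mathbb Y$. Substituting it gives

$$U(x)+\xi\cdot(x'-x)+\frac{|\xi-\xi'|^2}{2\beta}\le U(x').$$

Exchanging the two points and adding yields $|\xi-\xi'|\le\beta|x-x'|$. Comparing volumes, we obtain

$$\mu(\mathbb G_A)\ge\beta^{-n}\Big(1-\frac{C_2}{Ar}\Big)^n\ge1-\frac{Cn}{Ar}.\qquad∎$$

**Lemma 3 (Polynomial regularity of the optimal flow):**
Let $T\ge T_0$ and $A\ge C$, and let $\Gamma$ denote quantities of the form $e^{CT}$. There is a radius $h=1/(n\Gamma A^4)$ such that the following holds for each $x_0\in\mathbb G_A$.

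The optimal pair from each $z$ with $|z-x_0|<h$ is unique, and $\Phi_t(z):=x^*(t;z)$ and $u^*(t;z)$ are $\mathcal C^2$ in $z$. For these $z$ and all $t\le T$,

$$\|D\Phi_t(z)\|+\|D\Phi_t(z)^{-1}\|+\|D_zu^*(t;z)\|\le\Gamma A,\tag{17}$$

$$0<\det D\Phi_t(z)\le\Gamma A^C\exp\int_0^t\operatorname{tr}F(s)\,ds.\tag{18}$$

Here $F=Df+\sum_ju_jDg_j$ is evaluated along the optimal pair $(x(t),u(t))$ from $x_0$. Moreover, $V$ is differentiable at $x(t)$, with gradient $\lambda(t)$, for every $t\ge0$.

*Proof: Step 1: Nearby costates are close.* We claim that for $t\ge0$, $|y-x(t)|\le c$ and every optimal costate $\lambda'$ at $y$,

$$|\lambda'-\lambda(t)|\le CA\,|y-x(t)|.\tag{19}$$

For $t\ge T_0$, (15) gives $\lambda'=\nabla V(y)$, and the claim follows from Assumption 1c).

For $t\le T_0$ and $w$ near $x(t)$, let $w_0=\Psi_t^{-1}(w)\in\mathbb Y$. Dynamic programming gives

$$V(w)\ge V(w_0)-\int_0^t\mathcal L(\Psi_s(w_0),u(s))\,ds.$$

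Apply (16) to $V(w_0)$. The result is a $\mathcal C^2$ lower bound for $V$ that is exact at $x(t)$ and has Hessian bounded by $CA$. By (15), its gradient at $x(t)$ is $\lambda(t)$. Thus $V$ is differentiable there, and within distance $c$ of $x(t)$,

$$V(w)\ge V(x(t))+\lambda(t)\cdot(w-x(t))-CA|w-x(t)|^2.$$

Now bound $V(w)$ from above by (15) at $y$, and bound $V(y)$ by (15) at $x(t)$. This gives

$$(\lambda(t)-\lambda')\cdot(w-y)\le CA\big(|w-y|^2+|y-x(t)|^2\big).$$

Choosing $w-y$ of length $|y-x(t)|$ in the direction $\lambda(t)-\lambda'$ proves (19). The case $y=x(t)$ follows from differentiability.

*Step 2: The shooting equation is well conditioned.* Let $\lambda_0=\lambda(0)$. Within distance $c$ of $(x_0,\lambda_0)$, define

$$S(z,\lambda)=\tilde\lambda-\nabla V(\tilde x),\qquad(\tilde x,\tilde\lambda)=\Theta_{T_0}(z,\lambda).$$

The first two derivatives of $S$ are bounded by $C$, and $S(z,\lambda)=0$ whenever $\lambda$ is an optimal costate at $z$. At $(x_0,\lambda_0)$, the derivative $DS=[S_x\ \ S_\lambda]$ has the right inverse $b\mapsto (D\Theta_{T_0})^{-1}(0,b)$, whose norm is at most $C$.

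Given $v\in\mathbb R^n$, choose optimal costates $\lambda_s$ at $x_0+sv$. By (19), $(\lambda_s-\lambda_0)/s$ has a limit point $w$ as $s\to0$, with $|w|\le CA|v|$. It satisfies $S_xv+S_\lambda w=0$.

Every $b\in\mathbb R^n$ can be written as $S_xv+S_\lambda v'$ with $|v|+|v'|\le C|b|$. Hence $b=S_\lambda(v'-w)$, and so $\|S_\lambda^{-1}\|\le CA$.

On a ball of radius $c/A$ about $(x_0,\lambda_0)$ we therefore have $\|S_\lambda(x_0,\lambda_0)^{-1}S_\lambda-I\|\le\frac12$. On this ball $S$ is injective in $\lambda$ and $\|S_\lambda^{-1}\|\le CA$. By (19), the ball contains every pair $(z,\lambda)$ with $\lambda$ an optimal costate at $z$ and $|z-x_0|<c/A^2$, for a smaller $c$.

The optimal costate $P(z)$ at such a point is thus unique. The implicit function theorem shows that $P$ is $\mathcal C^2$. Differentiating $S(z,P(z))=0$ twice gives $\|DP\|\le CA$ and $\|D^2P\|\le CA^3$.

*Step 3: Derivatives of the flow.* Optimal states and costates stay bounded. Along them, $D\Theta_t$, $(D\Theta_t)^{-1}$ and $D^2\Theta_t$ are therefore bounded by $\Gamma$ for $t\le T$. Since $\Phi_t(z)$ is the state component of $\Theta_t(z,P(z))$,

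$$\|D\Phi_t\|+\|D_zu^*\|\le\Gamma A,\qquad\|D^2\Phi_t\|\le\Gamma A^3.$$

Let $X(t)$ and $Y(t)$ be the derivatives at $z=x_0$ of the state and costate at time $t$. By (19), $|Y(t)v|\le CA|X(t)v|$. Running the linearized flow backward gives

$$|v|\le\Gamma\big(|X(t)v|+|Y(t)v|\big)\le\Gamma A|X(t)v|.$$

Thus $\|X(t)^{-1}\|\le\Gamma A$, and $\det X(t)>0$ by continuity. For a suitable $h=1/(n\Gamma A^4)$, we obtain

$$\|X(t)^{-1}D\Phi_t(z)-I\|\le\frac1{2n}\qquad\text{when }|z-x_0|<h.$$

This proves (17), and also $0<\det D\Phi_t(z)\le2\det X(t)$.

*Step 4: The determinant.* The matrices $X,Y$ solve the linearized Hamiltonian system, which we write as

$$\dot X=FX+G\Delta,\qquad\dot Y=-QX-F^TY-W^T\Delta,\qquad\Delta=-(WX+G^TY).\tag{20}$$

Here $W=D_x(G^T\lambda)$ and $Q=\nabla_x^2\big(q+\lambda\cdot(f+Gu)\big)$, with $\lambda$ and $u$ held fixed. Both are bounded by $C$. Let $\dot\Xi=F\Xi$ with $\Xi(0)=I$, and put $\mathcal J=\det X/\det\Xi$. It remains to show that $\mathcal J\le\Gamma A^C$.

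The terms containing $\Delta$ factor through $\mathbb R^m$. Their contribution to the $2n\times2n$ coefficient matrix of (20) has rank at most $m$, and hence trace norm at most $C$. Without these terms, the transition matrix from time $T_0$ back to time $0$ would have first block row $[\Xi(T_0)^{-1}\ \ 0]$. By variation of constants, including them changes the transition matrix by at most $C$ in trace norm.

Now $X(0)=I$ and $Y(T_0)=\nabla^2V(x(T_0))X(T_0)$, with $\|\nabla^2V(x(T_0))\|\le\Lambda$. The first block row therefore gives

$$\Xi(T_0)X(T_0)^{-1}=I+E,\qquad\|E\|_{\rm tr}\le C.$$

Let $s_1,\dots,s_n$ be the singular values of $I+E$. Step 3 with $T=T_0$ shows that each is at least $1/(CA)$. Mirsky's inequality [23] gives $\sum_i|s_i-1|\le\|E\|_{\rm tr}$. So at most $2\|E\|_{\rm tr}$ of them are below $\frac12$, and the others satisfy $\log s_i\ge-2|s_i-1|$. Consequently,

$$\mathcal J(T_0)=\prod_is_i^{-1}\le(eCA)^{2\|E\|_{\rm tr}}\le A^C.$$

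To pass to other times, use (20) to compute

$$\tfrac d{dt}\log\mathcal J=-\operatorname{tr}(WG)-\sum_jg_j^TYX^{-1}g_j.$$

Adding two instances of (15) shows that $(\lambda'-\lambda)\cdot(x'-x)\le C_1|x'-x|^2$ for optimal costates $\lambda,\lambda'$ at $x,x'$. Differentiating gives $g^TYX^{-1}g\le C_1|g|^2$ for all $g$, so $\frac d{dt}\log\mathcal J\ge-C$. This handles $t\le T_0$. For $t\ge T_0$ we have $YX^{-1}=\nabla^2V(x(t))$, so $\frac d{dt}\log\mathcal J\le C$. In both cases $\mathcal J(t)\le\Gamma\mathcal J(T_0)$, which proves (18). ∎

### A. PROOF OF THEOREM 1

*Step 1: The final approach.* By (5) and (14), there is $c_2\in(0,1/\Lambda)$ such that, for $|y|\le c_2/\gamma$,

$$\tfrac12|\widehat u(y)-u^{\rm loc}(y)|^2\le\frac{|y|^2}{2\Lambda}\le\tfrac12\mathcal L(y,\widehat u(y)).$$

In this ball the closed loop satisfies $\frac d{dt}V\le-\frac12\mathcal L$, and $|y|^2/\Lambda\le V\le\Lambda|y|^2/2$. A trajectory that reaches a point with $|y|\le c_2/(\Lambda\gamma)$ therefore stays in the ball and converges exponentially. Its remaining cost is at most $2V(y)\le\Lambda|y|^2$.

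By Lemma 1, we can choose $C_0$ so that $T\ge T_0$ and every optimal trajectory from $\mathbb X$ satisfies $|x(T)|\le c_2\varepsilon/(\Lambda\gamma)$. From any such endpoint, the closed loop converges with cost at most $\varepsilon/2$.

*Step 2: Coordinates along the optimal flow.* Put $\Omega=\gamma n/(\varepsilon r)\ge4$. By Lemma 2, we can choose $A=Cn/(\varepsilon r)$ with $\mu(\mathbb G_A)\ge1-\varepsilon$. Then $T$, $\Gamma$, $A$ and $1/h$ are all at most $\Omega^C$.

Let $\mathbb O$ be the union of the open balls of radius $h$ centered in $\mathbb G_A$. Since $h\le1/A$, we have $\mathbb O\subset\mathbb X$. By uniqueness of the optimal pairs, $\Phi_t$ is a single well-defined map on $\mathbb O$. Define

$$e(t,z)=\widehat u(\Phi_t(z))-u^*(t;z),$$

whose norm is the integrand of (3). As in the nonlinear variation of constants formula, consider

$$\dot z=D\Phi_t(z)^{-1}G(\Phi_t(z))\,e(t,z),\qquad z(0)=x_0\in\mathbb O,\tag{21}$$

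and denote its flow by $Z_t$. Direct differentiation shows that $y(t)=\Phi_t(Z_t(x_0))$ is the closed loop trajectory.

The right side of (21) is locally Lipschitz in $z$, so $Z_t$ is injective on its domain. It is also $\mathcal C^1$ wherever $\Phi_t(z)\ne0$. A closed loop trajectory from $x_0\ne0$ never meets the equilibrium, so $Z_t$ is $\mathcal C^1$ away from zero.

Fix $x_0\in\mathbb G_A\setminus\{0\}$, with optimal pair $(x,u)$, and set

$$I(t)=\int_0^t|e(s,z(s))|\,ds,\qquad\eta=\Omega^{-C_3}.$$

The exponents $C$ in the estimates below do not depend on $C_3$, which we take sufficiently large.

While $I\le\eta$, (17) gives $|z-x_0|\le\Omega^C\eta<h/2$. The solution of (21) therefore exists up to $\tau=\tau(x_0)$, defined as the smaller of $T$ and the first time at which $I=\eta$. Since

$$\widehat u(y)-u=e(t,z)+u^*(t;z)-u^*(t;x_0),$$

a second use of (17) gives

$$|y(t)-x(t)|+\int_0^t|\widehat u(y)-u|\,ds\le\Omega^C\eta\qquad(t\le\tau).\tag{22}$$

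For these times $y(t)$ lies on an optimal trajectory from $\mathbb X$, so $y(t)\in\mathbb S$ and $|\widehat u(y(t))|\le C\gamma$.

Suppose that $\tau=T$. By (22), the closed loop cost on $[0,T]$ is at most $V(x_0)+\Omega^C\eta\le V(x_0)+\varepsilon/2$. Step 1 applies to $y(T)=\Phi_T(z(T))$, and so $x_0\notin\mathbb F_\varepsilon$. Failure from $x_0$ thus forces $\tau<T$ and $I(\tau)=\eta$.

*Step 3: Change of variables.* Let

$$\mathbb D=\{x_0\in\mathbb G_A\setminus\{0\}:M_T(x_0)\le M\},\qquad\mathbb D_t=\mathbb D\cap\{\tau>t\}.$$

The divergence of the closed loop vector field is $\operatorname{tr}(Df+\sum_j\widehat u_jDg_j)-\chi$. For $x_0\in\mathbb D_t$, (22) shows that the integral of the first term along $y$ differs from $\int_0^t\operatorname{tr}F\,ds$ by at most $n\Omega^C\eta\le1$. Liouville's formula gives

$$\det\frac{\partial y(t)}{\partial x_0}\ge\frac1{3M}\exp\int_0^t\operatorname{tr}F\,ds.$$

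Now use $y(t)=\Phi_t(Z_t(x_0))$ and divide by the upper bound (18). The exponential factors cancel, leaving

$$\det DZ_t\ge\frac1{M\Omega^C}\qquad\text{on }\mathbb D_t.$$

The map $Z_t$ is injective, it takes values in $\mathbb X$, and $\mu$ is uniform on $\mathbb X$. Therefore

$$\eta\,\mu(\mathbb D\cap\mathbb F_\varepsilon)\le\int_{\mathbb D}I(\tau)\,d\mu=\int_0^T\!\!\int_{\mathbb D_t}|e(t,Z_t(x_0))|\,d\mu\,dt\le M\Omega^C\,\mathcal E_T(\widehat u).$$

Dividing by $\eta$ and adding $\mu(\mathbb X\setminus\mathbb G_A)\le\varepsilon$ proves (10). ∎

### B. PROOF OF THEOREM 3

By (14) and Lemma 1, optimal pairs in $\mathbb S$ satisfy $|u+Kx|\le C|x|^2$. Choose $\alpha_0\ge\max(C_1,1)$ so large that, for $\alpha\ge\alpha_0$, they satisfy

$$|u+Kx|\le\alpha|x|^2,\qquad|\alpha x-\lambda|\le\alpha^2.$$

*The convex architecture.* For each $x\in\mathbb S$ and each optimal costate $\lambda$ at $x$, the function

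$$y\mapsto\tfrac\alpha2|y|^2-V(x)-\lambda\cdot(y-x)-\tfrac\alpha2|y-x|^2$$

is affine with gradient $\alpha x-\lambda$. Let $\psi^*$ be the supremum of these functions. It is finite and convex on $\mathbb R^n$, and (15) shows that $\psi^*=\frac\alpha2|\cdot|^2-V$ on $\mathbb S$.

Choose a countable subfamily whose coefficients are dense in those of the whole family. Let $\psi_k$ be the soft maximum of its first $k$ members, with $\beta=k$. This differs from their maximum by at most $(\log k)/k$, so $\psi_k\to\psi^*$ pointwise. Convexity then gives $\nabla\psi_k\to\nabla\psi^*$ wherever $\psi^*$ is differentiable [24, Thm. 24.5].

By Lemmas 1–3, for almost every $x_0$ and every $t$, the point $x^*(t;x_0)$ is interior to $\mathbb S$ and $V$ is differentiable there with gradient $\lambda(t)$. Hence the outputs (9) converge at that point to $u^*(t;x_0)$. In the limit, the argument of $\sigma$ in (7) lies in $[-1,1]$, where $\sigma$ is the identity. The feedbacks therefore converge to $u^*(t;x_0)$ as well.

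The errors are bounded by $C\alpha|x^*(t;x_0)|^2\le C\alpha e^{-t/C}$. Dominated convergence gives $\mathcal E_\infty\to0$.

*The monotone architecture.* Let $G$ be constant, and fix a network $\psi$ from the first part with $\mathcal E_\infty<\delta$. Its output (9) has the form

$$v_j=-\alpha s_j+R_j(s_j,w_j),\qquad R_j(s,w)=g_j\cdot\nabla\psi\big(w+sg_j/|g_j|^2\big).$$

The function $R_j$ is continuous and, by convexity, nondecreasing in $s$.

Take a grid $s^0<\dots<s^\ell$ spanning the range of $s_j$ on $\mathbb B$. Let $\phi_{ji}$ be a piecewise polynomial $\mathcal C^1$ ramp that rises from zero to one on $[s^{i-1},s^i]$ and is constant on either side. As the grid is refined,

$$R_j(s^0,w)+\sum_{i=1}^\ell\big[R_j(s^i,w)-R_j(s^{i-1},w)\big]\phi_{ji}(s)$$

converges to $R_j(s,w)$ uniformly over the values taken on $\mathbb B$. Each bracket is continuous and nonnegative. Approximate $R_j(s^0,\cdot)$ and the square roots of the brackets uniformly by $\tanh$ networks [19]. This produces outputs of the form (8) that converge to $v$ uniformly on $\mathbb B$. The same dominated convergence argument yields one with $\mathcal E_\infty<\delta$. ∎
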